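# When practice restores the fluctuation-learning relationship in neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fluctuation-learning relationship of Kurikawa and Kaneko predicts learning speed from the covariance of neural activity. Its derivation requires symmetric connectivity, which their perceptron-like learning rule does not preserve. We ask what happens to the relationship when a tanh network keeps practising input/output maps that it already stores stably, under a teacher who makes independent bit errors. We assume fast neural dynamics, successful recall and continuous plasticity, and we neglect neural noise in the learning rule. In the limit of short trials, we prove that the connectivity drifts with a velocity equal to the error of the relationship, transposed and projected. We then determine the outcome of this drift for every stable initial connectivity and every set of $p<N$ maps with linearly independent binary targets. If a $p\times p$ matrix built from the maps is positive stable, the drift converges, and the relationship becomes exact in all directions orthogonal to the targets. Otherwise, the weights and the fluctuations are unbounded. In particular, if some symmetric network stores the maps stably, the drift ends at a symmetric network. For random binary maps, the two outcomes are separated by a sharp critical load.

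## I. Introduction

The fluctuations of a system in equilibrium determine its response to a force. Kurikawa and Kaneko [1] carried this idea over to learning. They showed that the displacement of a neural state under a small synaptic change is given by the covariance of the activity before the change. This *fluctuation-learning relationship* (FLR) allows a learning speed to be predicted without knowledge of the connectivity.

The derivation requires symmetric connectivity. The rule used in [1] for input/output (I/O) maps, $\dot J\propto(\xi-x)x^T$, is not symmetric, and neither is the connectivity used there to represent earlier learning. For that connectivity, the FLR was tested numerically. One might therefore expect the exact relationship to be lost for good once a network starts to learn.

Plasticity need not stop when a task is mastered, however. If the teacher sometimes makes mistakes, the synapses keep moving among the many connectivities that solve the task. Does such practice carry a network away from the FLR, or back to it?

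We answer this question for the tanh network and the learning rule of [1]. We start from a network that stably stores $p<N$ maps with linearly independent targets. We keep the adiabatic approximation of [1], assume that recall succeeds, and take the limit of short trials. The teacher's errors then produce a deterministic drift, driven by the violation of the FLR.

The outcome depends on a $p\times p$ matrix determined by the task. If this matrix is positive stable, the drift restores the FLR in all directions orthogonal to the targets. If it is also symmetric, the whole connectivity becomes symmetric, although no synapse has access to its reciprocal partner. If it is not positive stable, the weights are unbounded. The initial asymmetry can be of any size.

Slow drift caused by label noise is known for gradient descent [2,3]. The rule considered here is not a gradient rule, and the main step is to construct a Lyapunov function for its drift.

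## II. The drift of the connectivity under practice

### A. Model setting

The activities of $N$ neurons obey

$$\dot x=\tanh\big(\beta(Jx+\gamma\eta)\big)-x+\zeta ,\tag{1}$$

where $\beta>0$, $\gamma\ge0$, and $\zeta$ is isotropic white noise of intensity $2D$. There are $p$ maps, with $1\le p<N$. The inputs $\eta^\mu\in\mathbb R^N$ are the columns of $H$. The targets $\xi^\mu\in\{\pm1\}^N$ are linearly independent and are the columns of $\Xi$. We write $P$ for the orthogonal projector onto the complement of their span.

Practice consists of independent trials of duration $h\tau_J$. In each trial, a map $\mu$ is chosen uniformly. The teacher presents a copy $\tilde\xi$ of $\xi^\mu$ in which each bit is flipped independently with probability $(1-m)/2$, where $0<m<1$. The mean target is thus $m\xi^\mu$. Throughout the trial,

$$\tau_J\dot J=\frac1N(\tilde\xi-x)x^T.\tag{2}$$

As in [1], the neural dynamics are fast and $\zeta$ is dropped from the learning process. Hence $x$ in Eq. (2) is a fixed point of the noiseless Eq. (1) with input $\eta^\mu$. We take the fixed point near $m\xi^\mu$, which is the assumption of successful recall.

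We say that $J$ *stores* the maps if each $m\xi^\mu$ is a fixed point under $\eta^\mu$. At these points, every neuron has gain $b=\beta(1-m^2)$. With $M=b^{-1}I-J$, storage is equivalent to

$$M\Xi=W:=\kappa\Xi+gH,\qquad \kappa=\frac1\beta\Big(\frac1{1-m^2}-\frac{\operatorname{artanh}m}{m}\Big)>0,\qquad g=\frac\gamma m.\tag{3}$$

The Jacobian at each stored state is $-bM$. The storage is *stable* if $M$ is positive stable, that is, if all its eigenvalues have positive real parts. We assume that the initial connectivity $J_0$ stores the maps stably.

### B. The relationship between the drift and the violation of the FLR

Let $R=M^{-1}$ and $\mathcal L(K)=MK+KM^T$. The inverse $\mathcal L^{-1}(K)=\int_0^\infty e^{-Mt}Ke^{-M^Tt}dt$ preserves the positive semidefinite order $\preceq$. The linearized fluctuations about a stored state have covariance

$$\mathrm{Cov}(x)=(D/b)\,\Sigma,\qquad \mathcal L(\Sigma)=2I.$$

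To first order, a change $\Delta J$ displaces a stored state $x_r$ by $R\,\Delta J\,x_r$. The formula (FLR1) of [1] predicts $\Sigma\,\Delta J\,x_r$. The FLR is therefore the identity $R=\Sigma$. Its failure is measured by the antisymmetric matrix

$$Q=M\Sigma-I,\qquad \Sigma=R(I+Q),\tag{4}$$

which is the irreversible circulation of the fluctuations [4]. The FLR, the condition $Q=0$, and the symmetry of $J$ are all equivalent.

The teacher's errors act on $J$ in two ways. They make $x$ wander around $m\xi^\mu$, and the term $-xx^T$ of Eq. (2) converts this wandering into a drift along $-\Sigma P$. Also, $x$ starts to follow the current error within each trial, and this correlation gives a drift along $R^TP$. The two coefficients turn out to be equal. In terms of the slow time $s=\nu h^2k$, where $k$ counts trials and $\nu=m^2(1-m^2)/(2N)$, we obtain

$$\frac{dJ}{ds}=(R-\Sigma)^TP.\tag{PR1}$$

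**Result 1.** *Suppose that the solution $J(s)$ of (PR1) from $J_0$ exists on $[0,S]$ with $M(s)$ positive stable. Let $J_k$ be the connectivity after $k$ trials. Then, as $h\to0$ with all other parameters fixed,*

$$\max_{k\le S/(\nu h^2)}\|J_k-J(\nu h^2k)\|\to0\quad\text{in probability.}$$

The proof is in Appendix 1.

### C. The long-time behavior of the drift

In this subsection, a dot denotes $d/ds$. We consider the maximal solution of (PR1) among positive stable matrices. By Eq. (4),

$$\dot M=\Lambda P,\qquad \Lambda:=\Sigma-R^T=-QR^T.$$

#### 1. Conserved quantities

Since $P\Xi=0$, the drift preserves Eq. (3). Let the columns of $V$ be an orthonormal basis of the range of $W$. Then $X=RV$ is constant, and its columns span the targets. The constant $p\times p$ matrix

$$\rho=V^TRV=V^TX$$

is similar to $W^+\Xi=(W^TW)^{-1}W^T\Xi$ and congruent to $W^T\Xi$. We will show that its spectrum decides the outcome.

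We have $\dot R=\Omega PR$, where $\Omega=RQR^T$ is antisymmetric. Hence $\frac{d}{ds}(R^TPR)=R^TP(\Omega+\Omega^T)PR=0$ and $\frac d{ds}\log\det R=\operatorname{tr}(\Omega P)=0$. Thus

$$R^TPR=\text{const},\qquad \det M=\text{const}.\tag{PR2}$$

Finally, write $\Lambda(I-P)=BX^T$ with an $N\times p$ matrix $B(s)$. Since $MX=V$ and $\Lambda M^T=-Q$ is antisymmetric,

$$\dot M=\Lambda-BX^T,\qquad \frac d{ds}MM^T=-BV^T-VB^T.\tag{5}$$

#### 2. Bounded solutions remain stable

Differentiating $\mathcal L(\Sigma)=2I$ and completing a square gives

$$\mathcal L(\dot\Sigma)=\tfrac12R^TPR-2\big(\Sigma-\tfrac12R\big)^TP\big(\Sigma-\tfrac12R\big)\preceq\tfrac12\|R\|^2I.$$

Therefore

$$\dot\Sigma\preceq\tfrac14\|R\|^2\,\Sigma.\tag{6}$$

If $u$ is a unit left eigenvector of $M$ with eigenvalue $\lambda$, then $(\operatorname{Re}\lambda)\,u^*\Sigma u=1$. So

$$\operatorname{Re}\lambda\ge1/\|\Sigma\|.\tag{7}$$

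Suppose that $M(s)$ is bounded. Then $R(s)$ is bounded, because $\det M$ is constant. By Eqs. (6) and (7), the eigenvalues of $M$ cannot reach the imaginary axis in finite time. A bounded solution therefore exists for all $s\ge0$.

#### 3. A Lyapunov function

Assume that $\rho$ is positive stable. We first identify the circulation that will remain in the limit. Let $\sigma\succ0$ solve

$$\rho^{-1}\sigma+\sigma\rho^{-T}=2I,$$

and set $q=\rho^{-1}\sigma-I$ and $Q_*=VqV^T$. Then $q$ is antisymmetric and $\rho=\sigma(I+q)^{-1}$. The matrix $Q_*$ depends only on the task and the model parameters. We compare $Q$ with $Q_*$ through their Cayley transforms, the orthogonal matrices

$$O=2(I+Q)^{-1}-I,\qquad O_*=2(I+Q_*)^{-1}-I.$$

The symmetric part of $(I+q)^{-1}$ is $(I-q^2)^{-1}\succ0$. Hence the equation

$$a\rho^{-1}+\rho^{-T}a=2(I-q^2)^{-1}\tag{8}$$

has a solution $a\succ0$. With $\Pi=I-VV^T$, define

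$$\Theta=\Pi+V\rho^{-T}aV^T,\qquad A=VaV^T+\Pi XV^T+VX^T\Pi+c_0\Pi,$$

where $c_0$ is large enough that $A\succ0$. By Eq. (8), $\Theta$ has the same symmetric part as $(I+O_*)/2$, and this part is positive definite. Moreover,

$$AV=Va+\Pi X=\Theta^TX.$$

Now consider

$$\mathcal H(M)=\operatorname{tr}(M\Theta)-\tfrac12\operatorname{tr}(AMM^T).$$

By Eq. (5), the terms containing $B$ cancel:

$$\dot{\mathcal H}=\operatorname{tr}(\Lambda\Theta)-\operatorname{tr}(BX^T\Theta)+\operatorname{tr}(BV^TA)=\operatorname{tr}(\Sigma\Theta)-\operatorname{tr}(R^T\Theta).\tag{9}$$

On the other hand, Eq. (4) gives $\Sigma O=2R-\Sigma$, so

$$\tfrac14\|\Sigma^{1/2}(O-O_*)\|_F^2=\tfrac12\operatorname{tr}\Sigma-\tfrac12\operatorname{tr}\big((2R^T-\Sigma)O_*\big)=\operatorname{tr}(\Sigma\Theta)-\operatorname{tr}(R^TO_*).\tag{10}$$

The right side of Eq. (9) minus that of Eq. (10) is

$$\operatorname{tr}\big(R^T(O_*-\Theta)\big)=2\operatorname{tr}\big(\rho^T(I+q)^{-1}\big)-\operatorname{tr}\rho-\operatorname{tr}a .$$

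Each of the three traces on the right equals $\operatorname{tr}\big(\sigma(I-q^2)^{-1}\big)$. For the first two, substitute $\rho=\sigma(I+q)^{-1}$. For the third, multiply Eq. (8) by $\sigma$, take the trace, and use the equation for $\sigma$. The difference thus vanishes, and we obtain

$$\dot{\mathcal H}=\tfrac14\big\|\Sigma^{1/2}(O-O_*)\big\|_F^2\ \ge0.\tag{PR3}$$

#### 4. Convergence when $\rho$ is positive stable

Since $A\succ0$, the function $\mathcal H$ is bounded above and tends to $-\infty$ as $\|M\|\to\infty$. By (PR3), $M(s)$ is bounded. It therefore exists for all $s$, and $R(s)$ is bounded too.

Equation (9) gives $\dot{\mathcal H}\ge c\operatorname{tr}\Sigma-C$ with constants $c,C>0$. Hence $\int_{s-1}^s\operatorname{tr}\Sigma$ is bounded uniformly in $s\geq1$. By Eq. (6), $\operatorname{tr}\Sigma(s)$ is at most a constant times this integral, so $\Sigma(s)$ is bounded. By Eq. (7), the trajectory stays in a compact set of positive stable matrices.

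LaSalle's invariance principle and (PR3) now give $Q=Q_*$ at every limit point. At such a point, Eq. (4) becomes

$$\Sigma-R=XqV^T.\tag{11}$$

Since $PX=0$, it follows that $PR=P\Sigma$. In particular, $PRP$ is symmetric and positive semidefinite. Its square is fixed by (PR2), so

$$PR=P\Sigma,\qquad PRP=\big(PR_0^TPR_0P\big)^{1/2},\tag{PR4}$$

where $R_0$ is the initial value of $R$.

Suppose that $R$ and $R'$ belong to two limit points. Their difference is symmetric by Eq. (11). It annihilates $V$, because $RV=R'V=X$, and it satisfies $P(R-R')P=0$ by (PR4). The ranges of $V$ and $P$ together span $\mathbb R^N$, since $X^TV=\rho^T$ is invertible. Hence $R=R'$, and the drift converges.

The limit is symmetric exactly when $q=0$. This holds exactly when $\rho$, or equivalently $W^T\Xi$, is symmetric.

#### 5. Divergence when $\rho$ is not positive stable

Let $\rho^Tu=\lambda u$ with $|u|=1$ and $\operatorname{Re}\lambda\le0$, and put $v=Vu$. Equation (5) gives

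$$v^*\dot Mv=v^*\Sigma v-\lambda-\lambda\,v^*Bu,\qquad \frac d{ds}|M^Tv|^2=-2\operatorname{Re}(v^*Bu).$$

Suppose that $M$ is bounded, so that it exists for all $s$. If $\lambda\ne0$, then

$$\frac d{ds}\Big[\tfrac12|M^Tv|^2-\operatorname{Re}\frac{v^*Mv}{\lambda}\Big]=1-v^*\Sigma v\,\operatorname{Re}\frac1\lambda\ \ge1,$$

which is impossible for a bounded function. If $\lambda=0$, then $\frac d{ds}v^*Mv=v^*\Sigma v\ge1/\|M\|$, which is again impossible. The last inequality follows by evaluating $\mathcal L(\Sigma)=2I$ on an eigenvector for the smallest eigenvalue of $\Sigma$.

Thus $M$ is unbounded. Since $\det M$ is constant, $R$ is unbounded. So is $\Sigma$, because $R=\Sigma(I+Q)^{-1}$ and $\|(I+Q)^{-1}\|\le1$.

We summarize this subsection as follows.

**Result 2.** *Let $J_0$ be any connectivity that stores the maps stably, and let $J(s)$ be the maximal solution of (PR1).*

*(i) If $W^+\Xi$ is positive stable, then $J(s)$ stores the maps stably for all $s\ge0$ and converges to a connectivity $J_\infty$ that does too. The limit has circulation $Q_*$ and satisfies (PR4). In particular, the FLR gives the exact first-order displacement in all components orthogonal to the targets.*

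*(ii) In this case, $J_\infty$ is symmetric, and the full FLR holds, if and only if $W^T\Xi$ is symmetric.*

*(iii) If $W^+\Xi$ is not positive stable, then both $J(s)$ and the covariance of the linearized fluctuations are unbounded.*

### D. Learning speed after practice

Suppose that the mean target of one map is shifted by a vector $\delta$ with $P\delta=\delta$. The response starts to move with mean velocity $m^2R\delta/\tau_J$. By (PR2), the drift leaves $|PR\delta|$ unchanged. It does change the rate of progress toward the new target, which is proportional to $\delta^TR\delta$.

Consider this quadratic form on the range of $P$, in case (i). By (PR4), its eigenvalues after practice are the singular values $s_1\ge\dots\ge s_{N-p}$ of $PR_0P$. Before practice, its $k$th eigenvalue is at most $s_k$. This is the Fan–Hoffman inequality [5]: on the span of the right singular vectors $k,\dots,N-p$ we have $\delta^TR_0\delta\le s_k|\delta|^2$, and the min-max principle applies.

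None of these ordered learning rates is therefore lower after practice. Their sum is strictly higher unless $PR_0P$ was already symmetric and positive semidefinite.

## III. Application to specific I/O maps

### A. Maps that admit a symmetric network

Suppose that some symmetric network, with matrix $M'$, stores the maps stably. Then $W^T\Xi=\Xi^TM'\Xi$ is symmetric and positive definite, and so is $\rho$. By Result 2, the drift takes *every* network that stores these maps stably to a symmetric one.

The condition on $W^T\Xi$ holds in the following cases:

- a single map with $\kappa N+g\,\xi^T\eta>0$;
- maps whose inputs are orthogonal to all targets;
- auto-associative memories, $H=\Xi$, at any load $p<N$.

In the last case, the span of the targets is an eigenspace of $M$, and (PR4) gives

$$M_\infty=(\kappa+g)(I-P)+\big(PM_0M_0^TP\big)^{1/2}.$$

Practice thus replaces $PM_0$ by the positive factor of its polar decomposition.

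### B. The pre-embedded network

The asymmetric model of [1] is

$$J_0=\frac1N\sum_\mu(\xi^\mu-\eta^\mu)(\xi^\mu+\eta^\mu)^T.$$

Take all $2p$ patterns binary and mutually orthogonal, with $\beta>1$ and $\gamma=m=\tanh\beta m$. Then $b<1$, and $J_0$ stores the maps. The storage is stable because $J_0^2=0$, which also gives $R_0=b(I+bJ_0)$. Symmetry, Eq. (3) and (PR4) determine the limit:

$$J_\infty=\frac1N\sum_\mu\Big[\xi^\mu\xi^{\mu T}-\xi^\mu\eta^{\mu T}-\eta^\mu\xi^{\mu T}-\frac{1+b}{1-b}\,\eta^\mu\eta^{\mu T}\Big].$$

The coupling from each input pattern to its target reverses sign, while every stored response stays fixed.

### C. Random maps

**Result 3.** *Let the entries of $\Xi$ and $H$ be independent uniform signs, and let $N\to\infty$ with $p/N\to\alpha\in(0,1)$ and $\beta,\gamma,m$ fixed. Define*

$$\alpha_c=\frac{\kappa^2}{\kappa^2+g^2}.\tag{PR5}$$

*With probability tending to one, $W^+\Xi$ is positive stable if $\alpha<\alpha_c$ and is not positive stable if $\alpha>\alpha_c$.*

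For Gaussian patterns, this value follows from the spectral disc found by Cohen [6]. Result 2 needs binary targets and control of every eigenvalue, so we give a proof in Appendices 2 and 3. As an example, a teacher with 10% errors and $\beta\gamma=2$ gives $\alpha_c\approx0.24$.

Stable storage can remain possible above $\alpha_c$. For $\gamma>0$ and $\alpha<1/2$, the columns of $\Xi$ and $W$ are linearly independent with probability tending to one. Define $M\Xi=W$ and $MW=W-\Xi$, and let $M$ be the identity on their orthogonal complement. Its eigenvalues are $1$ and $(1\pm i\sqrt3)/2$, so the storage is stable. For $\alpha_c<\alpha<1/2$, stable networks therefore exist, and the drift is unbounded from every one of them.

## IV. Discussion

In [1], symmetry is an assumption needed for the FLR. We have shown that the learning rule of the same model can produce it. When the drift converges, it leaves a circulation of rank at most $p$ that is determined by the task, whatever the initial circulation was. The teacher's errors are essential. If the mean target $m\xi^\mu$ were presented exactly, the connectivity would not move.

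The closest general theory concerns stochastic gradient descent with label noise. Blanc et al. [2] identified a drift along the set of solutions. Li, Wang and Arora [3], building on Katzenberger [7], showed that its limit descends the trace of the Hessian of the loss. Result 1 is a limit theorem of this kind, and the idea of such a limit is theirs. Equation (2) has no underlying loss whose Hessian could serve as a Lyapunov function. The new elements here are the form of the drift, the identity (PR3), and the resulting classification.

Earlier routes to symmetric weights use a dedicated mechanism, such as a mirroring phase with injected noise [8] or an additional homeostatic objective [9]. Partial symmetrization during training has also been seen numerically in a different recurrent model [10]. Here, the rule that learns the task gives exact symmetry, under a necessary and sufficient condition.

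Synaptic balancing [11] is another flow that preserves a network's function while changing its response to noise. The first law in (PR2) resembles the conservation law for gradient flow in linear equilibrium models [12]. The spectrum used in Result 3 also appears in the study of the stability of stored patterns [13]. In our setting, it decides whether patterns that are already stable can be practised with bounded weights.

The results have three limitations. First, $h\to0$ is taken before $s\to\infty$, and both before $N\to\infty$. We make no claim about infinite time at fixed $h$. Second, plasticity must be continuous within a trial. With a single discrete update per trial, the term $R^TP$ in (PR1) is absent. Third, neural noise in Eq. (2) would add an anti-Hebbian drift, which we have neglected along with [1].

Within these limits, the theory makes a testable prediction. On a task that satisfies the criterion, prolonged practice with noisy feedback should bring learning speeds in new directions into agreement with the variances measured along those directions, even though performance no longer improves.

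## Appendix 1: The limit of short trials

We prove Result 1 by the standard method of adding a small corrector to the slow variable. Time is measured in units of $\tau_J$. Decompose

$$E=(J-J_0)(I-P),\qquad \bar J=J-E .$$

Then $\bar J$ stores the maps. The quantities $M$, $R$, $\Sigma$ and $\mathcal L$ are evaluated at $\bar J$.

Choose a compact neighborhood of $\{J(s):s\le S\}$ among the connectivities that store the maps stably. Stop the process after the first trial at which $\bar J$ leaves this neighborhood or $\|E\|>h^{2/5}$. Until then, the implicit function theorem gives smooth responses, and all constants below are uniform for small $h$.

**One trial.** Let $e=\|E\|+h$ at the start of the trial. Write $\Delta$ for the increment over the trial and $\mathbb E$ for the expectation given the past. Put $z=\tilde\xi-m\xi^\mu$ and $y=x-m\xi^\mu$. Given $\mu$, the vector $z$ is bounded, has mean zero, and has covariance $(1-m^2)I$. Equation (2) reads

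$$\frac{dE}{dt}=\frac1N(z-y)(m\xi^\mu+y)^T(I-P),\qquad \frac{d\bar J}{dt}=\frac1N(z-y)y^TP.$$

Differentiating the fixed-point equation gives

$$y(0)=mRE\xi^\mu+O(e^2),\qquad y(t)=y(0)+tm^2Rz+O(he)\quad(0\le t\le h).$$

Define $\Gamma=m^2\,\Xi\Xi^T/(Np)$ and $F=RE\Gamma E^TR^T$. Integration over the trial gives $\Delta\bar J=O(he)$ and

$$\mathbb E\Delta\bar J=(-hF+\nu h^2R^T)P+O(he^3+h^2e).\tag{A1}$$

It also gives

$$\Delta E=\frac{hm}Nz\,\xi^{\mu T}+O(he),\qquad \mathbb E\Delta E=-hRE\Gamma+O(he^2+h^2).$$

Since $\mathcal L(F)=RE\Gamma E^T+E\Gamma E^TR^T$, it follows that

$$\mathbb E\Delta(EE^T)=-h\mathcal L(F)+2\nu h^2I+O(he^3+h^2e).$$

The corrector is $K=\mathcal L^{-1}(EE^T)$. The change of $\mathcal L$ during the trial contributes $O(he^3)$ to $\Delta K$. Hence $\Delta K=O(he)$ and

$$\mathbb E\Delta K=-hF+\nu h^2\Sigma+O(he^3+h^2e).\tag{A2}$$

**The error stays small.** The quantity $v=\operatorname{tr}K$ is comparable to $\|E\|^2$. So is $\operatorname{tr}F$, because $E=E(I-P)$ and $\Gamma$ is positive definite on the span of the targets. Thus

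$$\mathbb E\Delta v\le-chv+Ch^2,\qquad(\Delta v)^2\le Ch^2(v+h^2).$$

Taylor's formula gives

$$\mathbb E\Delta(v^6)\le-chv^6+Ch^2(v+h^2)^5\le C'h^7.$$

Initially $v=0$. After $O(h^{-2})$ trials, the stopped process therefore has mean $v^6$ of order at most $h^5$. By Markov's inequality, the probability of stopping with $\|E\|>h^{2/5}$ is $O(h^{5-24/5})=O(h^{1/5})$.

**The limit.** The term $F$ cancels between Eqs. (A1) and (A2):

$$\mathbb E\Delta(\bar J-KP)=\nu h^2(R^T-\Sigma)P+O(h^{11/5}).$$

The remainders sum to $O(h^{1/5})$. The martingale increments are $O(h^{7/5})$, so by Doob's inequality their partial sums are uniformly $O(h^{2/5})$ in probability. Also $K=O(h^{4/5})$.

Gronwall's inequality now shows that $\bar J_k-J(\nu h^2k)\to0$ in probability, uniformly up to the stopping time. In particular, the probability that $\bar J$ leaves the neighborhood tends to zero. Since $J_k-\bar J_k=O(h^{2/5})$, Result 1 follows.

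## Appendix 2: Random maps below the critical load

Put $w^2=\kappa^2+g^2$. By the Bai–Yin theorem [14], the singular values of $\Xi/\sqrt N$, $H/\sqrt N$ and $W/\sqrt N$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. In particular, $\|W^+\Xi\|$ is bounded.

A number $\lambda$ is an eigenvalue of $W^+\Xi$ exactly when

$$\mathcal A(\lambda)=\begin{pmatrix}I_N&(\Xi-\lambda W)/\sqrt N\\ W^T/\sqrt N&0\end{pmatrix}=A_0+\sum_j\epsilon_jA_j$$

is singular. Here the $\epsilon_j$ are the $2Np$ independent signs. Define the free model

$$\mathcal A_{\rm free}=A_0\otimes1+\sum_jA_j\otimes(\ell_j+\ell_j^*),$$

where the $\ell_j$ are creation operators on the full Fock space, with $\ell_i^*\ell_j=\delta_{ij}$.

We use the sharp matrix concentration theorem [15, Sec. 2.3.2] in the following form. Consider a self-adjoint matrix of size $O(N)$ that is a deterministic matrix plus a sum of independent centered matrices. Suppose that its matrix variance is $O(1)$, and that the squared norms of the random summands and the norm of the entry covariance are $O(1/N)$. Then its spectrum lies within $o(1)$ of that of its free model, with probability tending to one.

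For bounded $\lambda$, these hypotheses hold for the self-adjoint dilation of $\mathcal A(\lambda)$. Hence, with probability tending to one,

$$s_{\min}(\mathcal A(\lambda))\ge\|\mathcal A_{\rm free}^{-1}\|^{-1}-o(1).\tag{A3}$$

We bound the inverse by a factorization of the type used in [16]. Let $\operatorname{Re}\lambda\le0$ and $c=\kappa-\lambda w^2$, so that $|c|\ge\kappa$. An entry of $W$ has variance $w^2$. The corresponding entry of $\Xi-\lambda W$ has mean squared modulus $(|c|^2+g^2)/w^2$, and their product has mean $c$. With $\alpha_N=p/N$, set

$$G=\operatorname{diag}\Big((1-\alpha_N)I_N,\ -\frac{I_p}{(1-\alpha_N)c}\Big).$$

These second moments give $G^{-1}+\sum_jA_jGA_j=A_0$. Therefore

$$\mathcal A_{\rm free}=(1+T_1)(G^{-1}\otimes1)(1+T_2),\qquad T_1=\sum_jA_jG\otimes\ell_j^*,\quad T_2=\sum_jGA_j\otimes\ell_j.$$

The same moments give

$$T_1^2(T_1^2)^*=(T_2^2)^*T_2^2=\alpha_N\Big(1+\frac{g^2}{|c|^2}\Big)\,1\ \preceq\ \frac{\alpha_N}{\alpha_c}\,1.$$

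If $\alpha<\alpha_c$, the inverses $(1+T_i)^{-1}=(1-T_i)(1-T_i^2)^{-1}$ are bounded uniformly for large $N$ and bounded $\lambda$. So is $\mathcal A_{\rm free}^{-1}$.

Finally, $\mathcal A(\lambda)$ is Lipschitz in $\lambda$ with a bounded constant. Applying Eq. (A3) on a fixed, sufficiently fine finite net excludes all eigenvalues with $\operatorname{Re}\lambda\le0$.

## Appendix 3: Random maps above the critical load

Let $\alpha>\alpha_c$, so that $g>0$. We compute a determinant and show that it is too large for a positive stable matrix. Limits of random quantities are in probability. Put

$$W'=g\Xi-\kappa H,\qquad Z=W^+W',\qquad Z'=\Xi^+H.$$

Then $w^2W^+\Xi=\kappa+gZ$.

**The limiting operator.** The entry pairs of $(\Xi,H)$ are independent, bounded and centered, with identity covariance. The same holds for $(W,W')/w$. By the moment method, the Gram blocks of either pair have the same limiting joint moments as for Gaussian entries. The Bai–Yin bounds allow the inverses to be approximated by polynomials, so this extends to the $*$-moments of $Z$ and $Z'$.

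For Gaussian entries, $Z'$ is $(\Xi^T\Xi)^{-1/2}$ times an independent square Gaussian matrix. The common limit $t$ is therefore a positive operator times a free circular operator. It is R-diagonal, and under the limiting trace $\tau$,

$$\tau(t^k)=0\quad(k\ge1),\qquad \tau(t^*t)=\frac{\alpha}{1-\alpha}.$$

By [17], the Brown measure $\mu_t$ of a bounded R-diagonal operator is rotation invariant, and its support has outer radius $\tau(t^*t)^{1/2}$. Since $\alpha>\alpha_c$, this radius exceeds $\kappa/g$. Hence

$$L:=\tau\big(\log|\kappa+gt|\big)=\int\log\max(\kappa,g|z|)\,d\mu_t(z)>\log\kappa.\tag{A4}$$

**The determinant.** Let $Y=\kappa+gZ'$. Its norm is bounded, and its singular value distribution converges to that of $\kappa+gt$. To deduce that $p^{-1}\log|\det Y|\to L$, we bound its small singular values by the method of [19]. Condition on a matrix $\Xi$ satisfying the Bai–Yin bounds.

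Choose $p$ columns of $\Xi^+$ with maximal absolute determinant. After reordering, Cramer's rule gives $\Xi^+=T[I,U]$ with $|U_{ij}|\le1$, so $\|T^{-1}\|=O(N^{3/2})$. Splitting the rows of $H$ accordingly,

$$Y=gT\big(H_1+UH_2+(\kappa/g)T^{-1}\big).$$

By [18, Theorem 2.1], a square matrix of independent signs plus a deterministic matrix of polynomial norm has an inverse of polynomial norm, with probability tending to one. Conditioning also on $H_2$ gives $s_{\min}(Y)\ge N^{-C}$.

Next, the columns $\kappa e_\mu+g\Xi^+\eta^\mu$ of $Y$ are independent. The distance from one of them to a fixed subspace of codimension at least $j$ is a convex function of $\eta^\mu$. It has Lipschitz constant $O(N^{-1/2})$ and mean square at least $cj/N$. By Talagrand's concentration inequality, it is at least $c'\sqrt{j/N}$ except with probability $Ce^{-c''j}$.

For $\sqrt N\le j<p/2$, delete the last $j$ columns of $Y$. In the remaining matrix, the sum of the inverse squared singular values equals the sum of the inverse squared distances from each column to the span of the others. This is at most $CN^2/j$. Interlacing and a union bound give $s_{p-2j}(Y)\ge cj/N$ for all these $j$, with probability tending to one.

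These two bounds make the logarithm uniformly integrable, so $p^{-1}\log|\det Y|\to L$. Since $\Xi^TW=\Xi^T\Xi\,Y$, we have

$$\det(\kappa+gZ)=\frac{\det(\Xi^T\Xi)}{\det(W^TW/w^2)}\,\det Y.$$

After division by $N$, the two Gram matrices have the same Marchenko–Pastur limit, and their spectra stay in a compact subset of $(0,\infty)$. Therefore

$$p^{-1}\log|\det(\kappa+gZ)|\to L.\tag{A5}$$

**The contradiction.** Suppose that $\kappa+gZ$ is positive stable with probability bounded below along a subsequence. Choose positive stable realizations of bounded norm along which Eq. (A5) and the moment limits hold. Passing to a further subsequence, their eigenvalue distributions converge to a compactly supported measure $\pi$ on $\{\operatorname{Re}z\ge0\}$.

Since $\tau(t^k)=0$, we have $\int(z-\kappa)^kd\pi=0$ for all $k\ge1$. Hence

$$\int\log|z+u|\,d\pi(z)=\log(\kappa+u)$$

for large $u>0$, and by analyticity for all $u>0$. On the right half-plane, $|z|\le|z+u|$. Equation (A5) therefore gives $L\le\log(\kappa+u)$ for every $u>0$. Letting $u\to0$ contradicts Eq. (A4), which completes the proof of Result 3.
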